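# Multi-Robot Coverage of an Unknown Field: Optimal Rates for Deterministic Sequencing and Logarithmic Regret on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small coverage regret can be when robots learn a sensory field on a graph according to a schedule fixed in advance. The DSLC algorithm of Wei, McDonald and Srivastava follows such a schedule and has the regret bound $O(T^{2/3}\log^3T)$. We consider a fixed graph, a field with values in a known interval $[a,b]$ with $a>0$, and a Gaussian prior conditioned on this range. We determine the optimal regret among policies that, like DSLC, sample the vertices evenly while holding the partition fixed. Call a field *fragile* if each of its centroidal Voronoi deployments can be destroyed by an arbitrarily small perturbation. If the fragile fields have codimension $k$, the optimal Bayesian regret is $\Theta(T^{2/(k+3)})$ and the optimal worst-case regret is $\Theta(T^{2/3})$. Every $k\ge1$ occurs. If no field is fragile, both rates are $\Theta(\log T)$, unless one deployment suits all fields. We prove that no field is fragile for two robots on any square grid of side at least 8. The same holds for any team of two or more once the number of grid vertices per robot exceeds a large constant times $(b/a)^3$.

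## I. Introduction

A robot team deployed in an unknown environment incurs two costs. It loses performance when it leaves its posts to take measurements, and again when it acts on an inaccurate map. The right balance depends on how sensitive a good deployment is to errors in that map.

In the *coverage problem* [1], robots divide an environment into cells and position themselves to minimize distances weighted by a sensory function $\phi$. When $\phi$ is known, Lloyd-type algorithms [1] and gossip algorithms [2] converge to centroidal Voronoi partitions. When it is unknown, it can be estimated with a Gaussian process [3], [4].

Wei *et al.* [5] introduced a *coverage regret* that vanishes at every centroidal Voronoi deployment. Their algorithm, Deterministic Sequencing of Learning and Coverage (DSLC), has the expected regret bound $O(T^{2/3}\log^3T)$. They extend the approach to multiple tasks in [6]. Zhang *et al.* [7] obtain $\tilde O(\sqrt T)$ regret for a different objective, the reward inside the robots' sensing footprints. These works give upper bounds and leave open how well deterministic sequencing can do.

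The statistical ideas we use are classical. Deterministic sequencing gives logarithmic bandit regret when a gap is known [8], while nonadaptive exploration costs $T^{2/3}$ in the worst case [9]. Under a smooth prior, the best first stage of a two-stage trial has size of order $\sqrt T$ [10]. Margin conditions speed up plug-in decisions [11]. In those settings the benchmark is the best action, which changes across hypersurfaces. Coverage regret instead admits several correct answers, as in [12]. The regions where different answers are correct can overlap, so the hard fields can form a much smaller set, or disappear.

This paper makes three contributions, all for a fixed graph and fields in $[a,b]^V$ with $a>0$. First, we determine the optimal Bayesian and worst-case rates of deterministic sequencing (Definition 2) on every graph. The Bayesian exponent never exceeds $1/2$. Second, we show that infinitely many exponents occur. Third, we show that on grids the freedom to assign equidistant vertices can remove polynomial regret altogether. For unit edge lengths, some of the optimal rates are as follows.

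| Environment | Bayesian | Worst case |
|---|---|---|
| One robot, no vertex optimal for all fields | $T^{1/2}$ | $T^{2/3}$ |
| Two robots, path with $4q+1$ vertices | $T^{2/5}$ | $T^{2/3}$ |
| $N$ robots, complete graph on more than $N$ vertices | $T^{2/(N+3)}$ | $T^{2/3}$ |
| Two robots, square grid of side $\ge8$, $b\ge4a$ | $\log T$ | $\log T$ |

Section II formulates the problem. Sections III and IV present an algorithm and prove its optimality among deterministic sequencing policies. Section V treats specific environments, and Section VI concludes.

## II. Problem Formulation

### A. Environment and Sensing

Let $G=(V,E)$ be a connected graph with positive edge lengths and distance $d_G$. It is covered by $N$ robots, where $1\le N<|V|$. The field $\phi$ lies in $\Phi=[a,b]^V$, where $0<a<b$. A robot at $v$ can take one sample per time step, equal to $\phi(v)$ plus independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$.

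**Assumption 1.** The prior is a Gaussian $\mathcal N(\mu_0,\Lambda_0^{-1})$ with nonsingular covariance, conditioned on $\Phi$.

The model in [5] takes $\phi$ to be both positive and Gaussian, and conditioning reconciles these requirements. The squared exponential kernel at distinct points is allowed. We use only that the prior density is bounded above and away from zero on $\Phi$.

Throughout, $c$ and $C$ are positive constants that may change between lines. They may depend on the instance and the policy, but not on the horizon, sample size or field.

### B. Coverage Cost and Regret

A *state* $z=(\eta,P)$ consists of a partition $P=(P_1,\dots,P_N)$ of $V$ into connected cells and positions $\eta_i\in P_i$. Its cost is
$$\mathcal H(\eta,P)=\sum_{i=1}^N\sum_{v\in P_i}d_{G[P_i]}(\eta_i,v)\,\phi(v).$$
Write $\delta_\eta(v)=\min_i d_G(\eta_i,v)$. Any Voronoi partition for $\eta$ that contains shortest paths from each robot to its vertices has cost $\sum_v\delta_\eta(v)\phi(v)$.

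**Definition 1 (Coverage Regret [5]).** The regret of state $z$ is
$$r_z(\phi)=\Big[\mathcal H(\eta,P)-\min_{\eta'\in\prod_iP_i}\mathcal H(\eta',P)\Big]+\Big[\mathcal H(\eta,P)-\sum_v\delta_\eta(v)\phi(v)\Big].$$

Both brackets are nonnegative. We call $z$ *centroidal* for $\phi$ if $r_z(\phi)=0$. A state of minimum cost is always centroidal.

The team chooses a state $z_t$ at each step. Its Bayesian and worst-case regrets are
$$\mathcal R(T)=\mathbb E\sum_{t=1}^Tr_{z_t}(\phi),\qquad \mathcal W(T)=\sup_{\phi\in\Phi}\mathbb E_\phi\sum_{t=1}^Tr_{z_t}(\phi).$$
Clearly $\mathcal W(T)\ge\mathcal R(T)$.

### C. Deterministic Sequencing

**Definition 2 (Deterministic Sequencing Policy).** The policy fixes in advance sample counts $x_j(v)\ge0$ and durations $L_j\ge1$ for epochs $j=1,2,\dots$. Epoch $j$ begins with a *learning phase*, in which the partition is held fixed and the owner of each vertex $v$ takes $x_j(v)$ samples there. A *coverage phase* of $L_j$ steps without sampling follows.

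Let $S_j=\sum_{i\le j}\sum_vx_i(v)$. We require, for some constant $B$, that

1. the first $j$ learning phases together last at most $B(1+S_j)$ steps;
2. $1+S_j\le B(1+S_{j-1})$;
3. $\max_vx_j(v)\le B\min_vx_j(v)$ for $j\ge B$.

All other decisions may be randomized and may depend arbitrarily on past samples.

**Remark 1.** DSLC is such a policy. In epoch $j$ it holds the partition fixed and samples vertices of largest Gaussian posterior variance until all variances are at most $\alpha^j\sigma_0^2$. It then covers for $\lceil\beta^j\rceil$ steps. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\Lambda_0$. The variance computed for a vertex with $n$ samples lies between $(\lambda_++n/\sigma^2)^{-1}$ and $(\lambda_-+n/\sigma^2)^{-1}$. Hence the cumulative counts stay within a constant of each other, and $x_j(v)=c\alpha^{-j}+O(1)$.

### D. Fragile Fields

Let $C_z=\{\phi\in\Phi:r_z(\phi)=0\}$. An instance is *trivial* if $C_z=\Phi$ for some $z$, in which case zero regret requires no learning. Sections III and IV concern nontrivial instances.

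**Definition 3 (Fragility).** A field $\phi\in\Phi$ is *fragile* if no $C_z$ contains a neighborhood of $\phi$ in $\Phi$. The set of fragile fields is $F$. If $F\ne\emptyset$, its codimension is $k=|V|-\dim F$.

## III. Maximum-Margin Sequencing Algorithm

Our algorithm keeps the epoch structure of DSLC. It changes the sampling rate and the choice among centroidal states. Define the *margin* of a field by
$$m(\phi)=\max_z\operatorname{dist}(\phi,\Phi\setminus C_z),$$
with Euclidean distance. Some state that is centroidal for $\phi$ attains the maximum.

> **Algorithm 1: Maximum-Margin Sequencing (MMS)**
>
> **Set:** $\theta\in[0,1)$ and an integer $\gamma\ge1$.
>
> **For** epoch $j=1,2,\dots$:
>
> 1. *Learning.* Each robot takes $\gamma\lceil2^{\theta j}\rceil$ samples at each vertex of its cell.
> 2. *Information propagation.* The robots share their samples. The estimate $\hat\phi$ is the vector of sample means, clipped to $[a,b]$.
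> 3. *Coverage.* For $2^j$ steps, hold a state that is centroidal for $\hat\phi$ and attains $m(\hat\phi)$.

**Remark 2.** With a common tie-breaking rule, all robots compute the same state. This computation is an exhaustive search, and we make no claim of computational efficiency. Bounded travel and communication delays in each epoch add $O(\log T)$ regret and change none of our rates.

## IV. Analysis of Deterministic Sequencing

We first relate the margin to the fragile set. We then bound the regret of coverage steps and of learning phases, and combine these bounds in the main theorem.

### A. Margin and Fragility

Each $r_z$ is the maximum of finitely many linear functions of $\phi$. Let $\mathcal L_z$ consist of those that are positive somewhere on $\Phi$. It is nonempty by nontriviality. For $\ell\in\mathcal L_z$, put $Q_\ell=\{\phi\in\Phi:\ell(\phi)\ge0\}$. By convexity, $Q_\ell$ is the closure of $\{\phi\in\Phi:\ell(\phi)>0\}$. Therefore
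$$F=\bigcap_z\overline{\Phi\setminus C_z}=\bigcap_z\bigcup_{\ell\in\mathcal L_z}Q_\ell. \tag{1}$$
Thus $F$ is a finite union of polytopes. Each $f\in F$ belongs to some $C_z$, and hence satisfies $\ell(f)=0$ for some $\ell\in\mathcal L_z$. It follows that $k\ge1$.

**Lemma 1 (Margin).** *If $F\ne\emptyset$, then $m(\phi)\ge c\operatorname{dist}(\phi,F)$ on $\Phi$. If $F=\emptyset$, then $m(\phi)\ge c$ on $\Phi$.*

*Proof.* Given $\phi$, choose for each $z$ a function $\ell_z\in\mathcal L_z$ with $Q_{\ell_z}$ nearest to $\phi$. Then $m(\phi)=\max_z\operatorname{dist}(\phi,Q_{\ell_z})$. By (1), $Q=\bigcap_zQ_{\ell_z}$ is contained in $F$.

Hoffman's bound [13] states that the distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. So if $Q\ne\emptyset$, then $\operatorname{dist}(\phi,F)\le\operatorname{dist}(\phi,Q)\le Cm(\phi)$.

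If $Q=\emptyset$, the continuous function $\max_z\operatorname{dist}(\cdot,Q_{\ell_z})$ has a positive minimum on $\Phi$. There are finitely many choices of $(\ell_z)_z$, and $\Phi$ is bounded. Both claims follow. ∎

### B. Regret within the Coverage Phase

**Lemma 2 (Upper Bounds for One Step).** *With $n\ge1$ samples at each vertex, the state chosen by MMS has expected regret*

- *at most $Cn^{-1/2}$, for every field;*
- *at most $Cn^{-(k+1)/2}$ under the prior, if $F\ne\emptyset$;*
- *at most $Ce^{-cn}$ for every field, if $F=\emptyset$.*

*Proof.* We have $\|\hat\phi-\phi\|\le\xi:=\sigma\|Z\|/\sqrt n$, where $Z$ is a standard Gaussian vector independent of $\phi$. For the chosen state, $r_z$ is Lipschitz and vanishes at $\hat\phi$. So $r_z(\phi)\le C\xi$, which proves the first bound.

Moreover, $r_z(\phi)>0$ requires $m(\hat\phi)\le\xi$. If $F=\emptyset$, this has probability at most $Ce^{-cn}$ by Lemma 1. If $F\ne\emptyset$, Lemma 1 shows that it requires $\operatorname{dist}(\phi,F)\le C\xi$. The set $F$ lies in finitely many affine subspaces of codimension $k$, so this event has probability at most $C\xi^k$ given $Z$. The expected regret is therefore at most $C\,\mathbb E\xi^{k+1}\le Cn^{-(k+1)/2}$. ∎

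**Lemma 3 (Lower Bounds for One Step).** *Let $n\ge1$. Every rule that chooses a state from at most $n$ samples per vertex has expected regret at least $ce^{-Cn}$ under the prior. If $F\ne\emptyset$, its expected regret is at least $cn^{-(k+1)/2}$ under the prior, and at least $cn^{-1/2}$ under a distribution $\pi_n$ on $\Phi$ that does not depend on the rule.*

*Proof.* We may supply exactly $n$ samples per vertex. The sample means are sufficient. Let $g$ be the density of $\mathcal N(0,\sigma^2I/n)$. Under a field density $\pi$, the expected regret is at least
$$\int_{\mathbb R^V}\min_z\int_\Phi r_z(\phi)\,\pi(\phi)\,g(y-\phi)\,d\phi\,dy. \tag{2}$$
For $y,\phi\in\Phi$ we have $g(y-\phi)\ge ce^{-Cn}$. Nontriviality gives $\int_\Phi r_z\ge c$ for every $z$. This proves the first claim.

Now let $f\in F$, $\epsilon=n^{-1/2}$ and $D_f=(1-\epsilon)f+\epsilon\Phi\subseteq\Phi$. By (1), each $z$ has some $\ell\in\mathcal L_z$ with $\ell(f)\ge0$. Hence $r_z((1-\epsilon)f+\epsilon\psi)\ge\epsilon\max(\ell(\psi),0)$ for $\psi\in\Phi$, and
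$$\int_{D_f}r_z\ge c\,\epsilon^{|V|+1}\qquad\text{for every }z.$$
Also, $g(y-\phi)\ge c\epsilon^{-|V|}$ whenever $\|y-f\|\le\epsilon$ and $\phi\in D_f$.

Under the prior, the minimum in (2) is thus at least $c\epsilon$ for every $y$ within distance $\epsilon$ of $F$. These points have volume at least $c\epsilon^k$, which gives the second claim.

For the third, fix $f$ and let $\pi_n$ be uniform on $D_f$. The minimum in (2) is then at least $c\epsilon^{1-|V|}$ on a ball of radius $\epsilon$. ∎

### C. Regret within the Learning Phase

**Lemma 4 (Cost of Sampling).** *Under the prior, the first $j$ learning phases of a deterministic sequencing policy have expected regret at least $cS_j-C$.*

*Proof.* For a connected set $A$ and $u\in A$, let $e_A(u)=\sum_{v\in A}d_{G[A]}(u,v)\phi(v)$. If $u\ne u'$, then $e_A(u)-e_A(u')$ is a nonzero linear function of $\phi$. Let $\omega(\phi)$ be the smallest absolute value of these finitely many functions. It is positive almost surely, so $\mathbb E\omega>0$.

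Since $N<|V|$, the partition in each learning phase has a cell $A$ with distinct vertices $u,u'$. At one of them, the owner of $A$ incurs regret at least $\omega(\phi)$ per sample. Phase $i$ therefore costs at least $\omega(\phi)\min_vx_i(v)$. For $i\ge B$, this is at least $\omega(\phi)(S_i-S_{i-1})/(B|V|)$. Summing and taking expectations proves the lemma. ∎

### D. Optimal Regret Rates

**Theorem 5.** *Consider a nontrivial instance under Assumption 1.*

*(i) If $F$ is nonempty with codimension $k$, every deterministic sequencing policy satisfies*
$$\mathcal R(T)\in\Omega\big(T^{2/(k+3)}\big),\qquad\mathcal W(T)\in\Omega\big(T^{2/3}\big).$$
*MMS attains the first rate with $\theta=2/(k+3)$ and the second with $\theta=2/3$.*

*(ii) If $F=\emptyset$, every such policy has $\mathcal R(T)\in\Omega(\log T)$. MMS with $\theta=0$ and sufficiently large $\gamma$ has $\mathcal W(T)\in O(\log T)$.*

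*Proof.* We proceed in three steps.

**Step 1 (Upper bounds):** MMS starts epoch $j$ by time $T$ only if $2^j\le T+2$. Its learning phase costs at most $C2^{\theta j}$, after which each vertex has at least $\max(2^{\theta j},\gamma j)$ samples.

By Lemma 2, the Bayesian regret of the coverage phase is at most $C2^{j(1-\theta(k+1)/2)}$. This equals $C2^{\theta j}$ when $\theta=2/(k+3)$. Its worst-case regret is at most $C2^{j(1-\theta/2)}$, which equals $C2^{\theta j}$ when $\theta=2/3$. If $F=\emptyset$, its worst-case regret is at most $C2^je^{-c\gamma j}$, which is bounded for large $\gamma$. Summing over epochs gives all three upper bounds.

**Step 2 (Locating the horizon):** Fix a deterministic sequencing policy and a large $T$. Let $J$ be the least index with $L_1+\dots+L_J\ge\lfloor T/2\rfloor$.

Suppose $B(1+S_J)>T/2$, and let $j\le J$ be the first index with $B(1+S_j)>T/2$. The first $j-1$ learning phases end by time $T$, and $1+S_{j-1}>T/(2B^2)$. Lemma 4 then gives $\mathcal R(T)\ge cT$, which suffices.

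Otherwise, the first $J$ learning phases and the first $\lfloor T/2\rfloor$ coverage steps all occur by time $T$. Each of these coverage steps uses at most $n=S_J+1$ samples per vertex, and $n$ is deterministic.

**Step 3 (Lower bounds):** If $F\ne\emptyset$, Lemmas 3 and 4 give
$$\mathcal R(T)\ge\max\{cn-C,\;cTn^{-(k+1)/2}\},\qquad\mathcal W(T)\ge\max\{cn-C,\;cTn^{-1/2}\}.$$
If $F=\emptyset$, they give $\mathcal R(T)\ge\max\{cn-C,\;cTe^{-Cn}\}$. Minimizing over $n$ completes the proof. ∎

**Remark 3.** The choice $\theta=1/2$ gives $\mathcal R(T)\in O(\sqrt T)$ without knowledge of $k$. In contrast, DSLC with the tuning $\alpha=\beta^{-2/3}$ of [5] takes $\Theta(T^{2/3})$ samples. By Lemma 4, it has $\mathcal R(T)\in\Omega(T^{2/3})$ on every graph in our model.

## V. Results for Specific Environments

We now study the fragile set on grids, the environment simulated in [5], and then compute $k$ exactly in three families. A *grid* is a rectangular four-neighbor grid with unit edge lengths, and paths are included. We color its vertices like a chessboard.

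### A. Ties and Exchanges on Grids

Fix $\phi\in\Phi$. Let $H^*$ be the minimum of $\sum_v\delta_\eta(v)\phi(v)$ over $\eta\in V^N$. Minimizers have distinct entries, because $\phi>0$ and $N<|V|$.

Call a state *optimal* if its cost is $H^*$. Since $\phi>0$, this holds exactly when $\eta$ is a minimizer and
$$d_{G[P_i]}(\eta_i,v)=\delta_\eta(v)\qquad\text{for all }i\text{ and }v\in P_i. \tag{3}$$
Given a minimizer, assigning each vertex to its nearest robot of lowest index produces an optimal state.

For $A\subseteq V$ and $u\in V$, let $h_A(u)=\sum_{v\in A}d_G(u,v)\phi(v)$. In an optimal state, $\eta_i$ minimizes $h_{P_i}$ over all of $V$. Call a cell $A$ *tied* if $h_A$ has more than one minimizer. This property depends only on the cell.

**Lemma 6 (Ties).** *Let $(\eta,P)$ be an optimal state on a grid.*

*(i) If no cell is tied, then $\phi$ is not fragile.*

*(ii) If $P_i$ is tied, some neighbor $u$ of $\eta_i$ also minimizes $h_{P_i}$. Let $\eta'$ be $\eta$ with $\eta_i$ replaced by $u$. Then $(\eta',P)$ is optimal, and*
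$$P_i=\{v:\delta_{\eta'}(v)\ne\delta_\eta(v)\}. \tag{4}$$

*(iii) Suppose nine optimal states have configuration $\eta$, pairwise different $i$-th cells, and pairwise different $j$-th cells. Then in one of them neither of these two cells is tied.*

*Proof.* (i) By (3), the second bracket in Definition 1 vanishes for every field. For $u\in P_i\setminus\{\eta_i\}$, we have $e_{P_i}(u)\ge h_{P_i}(u)>h_{P_i}(\eta_i)=e_{P_i}(\eta_i)$. These strict inequalities persist near $\phi$, so the first bracket vanishes there too.

(ii) The function $h_{P_i}$ is a sum of convex functions of the two coordinates. Its minimizers form a rectangle, which gives the neighbor $u$.

We have $\sum_lh_{P_l}(\eta'_l)=H^*$. Hence $\eta'$ is a minimizer, and $\delta_{\eta'}(v)=d_G(\eta'_l,v)$ for every $v\in P_l$. Since $d_G(u,v)=d_G(\eta_i,v)\pm1$, equation (4) follows. The entries of $\eta'$ are distinct, so (4) also gives $u\in P_i$.

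It remains to find a shortest path inside $P_i$ from $u$ to each $v\in P_i$. If $d_G(u,v)=d_G(\eta_i,v)+1$, go through $\eta_i$. Otherwise, any vertex $w$ on a shortest path from $u$ to $v$ also lies on one from $\eta_i$ to $v$. Then $\delta_\eta(w)=d_G(\eta_i,w)=d_G(u,w)+1>\delta_{\eta'}(w)$, so $w\in P_i$ by (4).

(iii) By (4), a tied $i$-th cell is determined by $\eta$ and one of at most four neighbors of $\eta_i$. The same holds for $j$. So at most eight of the states are excluded. ∎

**Lemma 7 (Exchanges).** *Let $(\eta,P)$ be optimal on a grid, with $\eta_i$ and $\eta_j$ of the same color. If $e$ edges join $P_i$ to $P_j$, then at least $e/4$ other optimal states have configuration $\eta$ and differ from $P$ only in these two cells.*

*Proof.* In each cell, fix a shortest-path tree rooted at its robot. By (3), the depth of each vertex $v$ is $\delta_\eta(v)$.

Consider an edge joining $P_i$ to $P_j$. The depths of its ends differ by at most one, and they have opposite parities. Hence they differ by exactly one. Detach the subtree rooted at the deeper end and attach it to the other end. All depths are preserved, so the new state is optimal.

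Different deeper ends move different sets of vertices, and each vertex lies on at most four edges. ∎

**Lemma 8 (Long Borders).** *There is an absolute constant $C_0$ with the following property. On an $s\times s$ grid with $N\ge2$ and $|V|\ge C_0(b/a)^3N$, every cell of every optimal state shares more than 32 edges with some other cell.*

*Proof.* Put $\kappa=b/a$ and $\Delta=\max_v\delta_\eta(v)\ge1$. A ball of radius $r\ge1$ has at most $5r^2$ vertices, so $\Delta^2\ge|V|/(5N)$.

We first show that all cells are large. Choose $w$ with $\delta_\eta(w)=\Delta$. Since $\Delta\le2(s-1)$, the grid contains a square with corner $w$ and $\lfloor\Delta/8\rfloor+1$ vertices per side. Adding a robot at $w$ reduces the distance of each vertex in this square by at least $\Delta/2$. It therefore saves at least $a\Delta^3/128$.

Robots in adjacent cells are at distance at most $2\Delta+1\le3\Delta$. Deleting robot $i$ afterwards thus costs at most $3b\Delta|P_i|$. Optimality gives
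$$|P_i|\ge M:=\Delta^2/(384\kappa)\qquad\text{for every }i.$$

Next, at least $\sqrt M$ edges leave $P_i$. Both $P_i$ and its complement have at least $M$ vertices. Call a row or column *mixed* if it meets both sets. Each mixed line contains a leaving edge. If all rows or all columns are mixed, there are at least $s\ge\sqrt M$ such edges. Otherwise, some row and some column lie entirely in one set, necessarily the same one. The other set then meets only mixed rows and columns. If their numbers are $r$ and $r'$, then $rr'\ge M$, so $r+r'\ge\sqrt M$.

Finally, every cell adjacent to $P_i$ lies within distance $4\Delta$ of $\eta_i$. There are at most $80\Delta^2/M$ such cells. One of them shares at least $\Delta/\big(80(384\kappa)^{3/2}\big)$ edges with $P_i$. This exceeds 32 for $C_0=2\cdot10^{15}$. ∎

### B. Regret on Grids

**Theorem 9.** *Let $N\ge2$, and let $G$ be a grid.*

*(i) Either $F=\emptyset$ or $k\ge2$. Hence deterministic sequencing achieves $\mathcal R(T)\in O(T^{2/5})$.*

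*(ii) Suppose $G$ is $s\times s$, and either $N=2$ and $s\ge8$, or $|V|\ge C_0(b/a)^3N$. Then $F=\emptyset$, and deterministic sequencing achieves $\mathcal W(T)\in O(\log T)$. If $b\ge4a$, the instance is nontrivial, so this rate is optimal among such policies.*

*Proof.* Suppose $\phi$ is fragile. By Lemma 6(i), every optimal state has a tied cell. Choose an optimal state $(\eta,P)$ with the fewest tied cells, and let $P_i$ be one of them. By Lemma 6(ii), we may give $\eta_i$ either color without changing $P$.

**Step 1 (Two independent ties):** Choose a cell $P_j$ adjacent to $P_i$, and give $\eta_i$ the color of $\eta_j$. Lemma 7 yields an optimal state $(\eta,P')$ with $P'_i\ne P_i$. It has a tied cell $P'_l$. We have $P'_l\ne P_i$, since $P'_l$ contains $\eta_l$ and the only robot in $P_i$ is robot $i$.

By Lemma 6(ii), a tied cell $A$ gives an equation $h_A(u)=h_A(u')$ for adjacent $u,u'$. Its coefficients are $\pm1$ on $A$ and zero elsewhere. The equations for $P_i$ and $P'_l$ have different supports, so they are independent. Thus $F$ lies in finitely many subspaces of codimension two. With Theorem 5, this proves (i).

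**Step 2 (Fine grids):** Suppose $|V|\ge C_0(b/a)^3N$. Choose $P_j$ as in Lemma 8, and give $\eta_i$ the color of $\eta_j$. Lemma 7 gives at least nine optimal states that differ only in how $P_i\cup P_j$ is divided. By Lemma 6(iii), one of them has neither cell tied. It has fewer tied cells than $P$, a contradiction.

**Step 3 (Two robots):** Suppose $N=2$ and $s\ge8$. Give both robots the same color, and call their positions $p$ and $q$. After a symmetry of the square, assume $q_x-p_x\ge q_y-p_y\ge0$.

The function $f(v)=d_G(v,p)-d_G(v,q)$ takes even values and changes by at most two along an edge. It is nonpositive in column $p_x$ and nonnegative in column $q_x$. Hence it has a zero in every row. Number the rows $1,\dots,s$. For $t=0,\dots,s$, define
$$P_1^t=\{f<0\}\cup\{f=0,\ v_y\le t\},\qquad P_2^t=V\setminus P_1^t.$$
These $s+1$ partitions are distinct.

To verify (3), we show that each $v\in P_1^t\setminus\{p\}$ has a neighbor in $P_1^t$ closer to $p$. A step toward $p$ never increases $f$, so any such step works if $f(v)<0$. If $f(v)=0$ and $v_x\ne p_x$, take a horizontal step. If $f(v)=0$ and $v_x=p_x$, then $v_y>p_y$, and a downward step works. The argument for $P_2^t$ is symmetric, with an upward step in column $q_x$.

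We thus have at least nine optimal states. By Lemma 6(iii), one has no tied cell, again a contradiction.

**Step 4 (Nontriviality):** Let $b\ge4a$. In both cases of (ii), $|V|>5N$, so every state has a cell $P_i$ with $n\ge6$ vertices. Within $G[P_i]$, some neighbor of $\eta_i$ is closer than $\eta_i$ to at least $(n-1)/4$ of them. Put weight $b$ on these vertices and $a$ elsewhere. Moving to that neighbor changes the cost by at most $a(5-n)/4<0$. Hence no state is centroidal on all of $\Phi$, and Theorem 5(ii) applies. ∎

**Remark 4.** The logarithmic rate does not require a poor local minimum, because the states without ties found above are globally optimal. Fix $\varepsilon>0$, and restrict each $C_z$ to the fields for which the cost of $z$ is within $\varepsilon$ of $H^*$. The relative interiors of these sets still cover $\Phi$, so their margin is bounded below by compactness. MMS run with these sets spends $O(\log T)$ expected steps outside centroidal states of cost at most $H^*+\varepsilon$.

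**Remark 5.** The constant $C_0$ is very large and has not been optimized. For nine robots on the $21\times21$ grid of [5], we obtain only part (i). For two robots on that grid, part (ii) applies for all $0<a<b$.

### C. Exact Codimensions

**Theorem 10.** *The fragile set is nonempty in each of the following cases, with the stated codimension.*

*(i) For one robot and any nontrivial instance, $k=1$.*

*(ii) For two robots on a unit-length path with $4q+1$ vertices, $q\ge1$, we have $k=2$.*

*(iii) For $N$ robots on a unit-length complete graph with more than $N$ vertices, $k=N$.*

*Proof.* (i) Otherwise, the nonfragile fields in the interior of $\Phi$ form a connected dense set. On this set the minimum cost is locally equal to the linear cost of one vertex. It is therefore the cost of a single vertex throughout $\Phi$, and the instance is trivial.

(ii) By Theorem 9(i), it suffices to find a fragile set of codimension two. Start with the constant field $(a+b)/2$. Every state has one cell of even size $2t$ and one of odd size.

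Measure a robot's distance from the end of its cell next to the other cell. In a centroidal state, this distance is $t-1$ or $t$ in the even cell and $2q-t$ in the odd cell. The Voronoi condition requires the two distances to differ by at most one. So either $t=q$, or $t=q+1$ and the even cell's robot occupies its inner median. By continuity, no other state is centroidal for fields close to the constant field.

Now slightly reduce the weight of the middle vertex $2q+1$. This rules out $t=q+1$, because the inner half of the even cell becomes lighter than its outer half. These exclusions persist near the new field.

In the remaining states, the even cell consists of the first $2q$ or the last $2q$ vertices. Consider the nearby fields for which each of these two cells has halves of equal weight. They form a relatively open subset of a subspace of codimension two. For each such field, every centroidal state has a robot tied between two medians, and an arbitrarily small perturbation makes the other median strictly better. These fields are fragile.

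(iii) A state is centroidal exactly when each robot occupies a heaviest vertex of its cell. Suppose $\phi$ attains its maximum at no more than $N$ vertices. Occupy all of them, and assign every unoccupied vertex to one robot at a maximum. This state remains centroidal near $\phi$.

If the maximum is attained at $N+1$ or more vertices, every partition has a cell containing two of them. An arbitrarily small perturbation within $\Phi$ then makes another vertex of that cell heavier than its robot's vertex. Thus $F$ consists of the fields with at least $N+1$ maximal entries, and it has codimension $N$. ∎

## VI. Conclusions

On a fixed graph, with fields in a known positive interval, the optimal Bayesian coverage regret of deterministic sequencing is zero, of order $\log T$, or of order $T^{2/(k+3)}$ for a positive integer $k$. Each of these exponents occurs. The exponent $2/3$ is optimal in the worst case exactly when a fragile field exists. On square grids of side at least 8, two robots have no fragile field and achieve logarithmic regret.

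Our lower bounds concern the policies of Definition 2, and adaptive sampling may do better. Our constants depend on the graph. It remains open whether a gossip algorithm can find states of large margin efficiently, and how coarse a grid can be before fragile fields appear for larger teams.

## References

[1] J. Cortés, S. Martínez, T. Karataş, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robotics and Automation*, vol. 20, no. 2, 2004.

[2] J. W. Durham, R. Carli, P. Frasca, and F. Bullo, "Discrete partitioning and coverage control for gossiping robots," *IEEE Trans. Robotics*, vol. 28, no. 2, 2012.

[3] M. Todescato, A. Carron, R. Carli, G. Pillonetto, and L. Schenato, "Multi-robots Gaussian estimation and coverage control: From client–server to peer-to-peer architectures," *Automatica*, vol. 80, 2017.

[4] A. Benevento, M. Santos, G. Notarstefano, K. Paynabar, M. Bloch, and M. Egerstedt, "Multi-robot coordination for estimation and coverage of unknown spatial fields," in *IEEE ICRA*, 2020.

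[5] L. Wei, A. McDonald, and V. Srivastava, "Multi-robot Gaussian process estimation and coverage: A deterministic sequencing algorithm and regret analysis," arXiv:2101.04306, 2021.

[6] L. Wei, A. McDonald, and V. Srivastava, "Multi-robot multitask Gaussian process estimation and coverage," arXiv:2603.11264, 2026.

[7] R. Zhang, H. Ma, and N. Li, "Multi-agent coverage control with transient behavior consideration," arXiv:2404.05995, 2024.

[8] S. Vakili, K. Liu, and Q. Zhao, "Deterministic sequencing of exploration and exploitation for multi-armed bandit problems," *IEEE J. Selected Topics in Signal Processing*, vol. 7, no. 5, 2013.

[9] A. Slivkins, "Introduction to multi-armed bandits," arXiv:1904.07272, 2019.

[10] Y. Cheng, F. Su, and D. A. Berry, "Choosing sample size for a clinical trial using decision analysis," *Biometrika*, vol. 90, no. 4, 2003.

[11] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Annals of Statistics*, vol. 35, no. 2, 2007.

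[12] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," in *NeurIPS*, 2019.

[13] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, no. 4, 1952.
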